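\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dis}{\pi^{\mathrm{dis}}}
\newcommand{\ord}{\pi^{\mathrm{ord}}}
\allowdisplaybreaks

\title{Duality-averaged Markov chains: polynomial mixing at a first-order phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the critical point of the planar random-cluster model with $q>4$, an ordered and a disordered phase coexist. On the $n\times n$ torus, the heat-bath and Swendsen--Wang dynamics then need time exponential in $n$ to mix. Planar duality generates a group of order two that exchanges the phases and preserves the target only approximately. We prove that state-dependent averaging over this group reduces the worst-case mixing time to a polynomial in $n$. This holds for the heat-bath dynamics at every real $q>4$, and for the Swendsen--Wang dynamics at every integer $q\ge5$. The main step is a classification of metastable measures: any measure that the heat-bath dynamics nearly preserves is close to a mixture of the two phases. The only input specific to $q>4$ is the known discontinuity of the transition, with exponential decay in the disordered phase.\newline
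\textbf{Keywords}: Markov chains, group averaging, spectral gap, random-cluster model, Potts model, Swendsen--Wang algorithm, planar duality, metastability\newline
\textbf{AMS 2020 subject classification}: 60J10, 60J22, 60K35, 82B20, 82C20
\end{abstract}

\tableofcontents

\section{Introduction}

Group averaging replaces a Markov kernel $P$ by $(P_{la})_{ra}=QPQ$, where $Q$ resamples the state within its orbit under a group action. Choi and Wang (2025) showed that a group can be planted even when it does not preserve the target, and gave toy examples with an exponential gain. They single out the approximate symmetries of statistical physics as a setting that lacks a rigorous theory. This paper shows that one such symmetry, of order two, overcomes a first-order phase transition on a lattice.

Let $\mathbb T_n=\Z^2/n\Z^2$. A configuration $\omega$ declares each edge open ($\omega(e)=1$) or closed ($\omega(e)=0$). The critical random-cluster measure is
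\begin{equation}\label{eq:pi}
\pi(\omega)\propto \sqrt q^{\,|\omega|}\,q^{k(\omega)},
\end{equation}
where $|\omega|$ counts open edges and $k(\omega)$ counts clusters. Its edge parameter is $p_c=\sqrt q/(1+\sqrt q)$. The heat-bath kernel $P$ resamples a uniformly chosen edge. Identifying edges with their midpoints, we define the involution
\[
(\iota\omega)(e):=1-\omega\big((\tfrac12,\tfrac12)-e\big),
\]
which is planar duality followed by a half-turn. Let $\rk(\omega)\in\{0,1,2\}$ be the rank of the group generated by the homology classes of open cycles. Duality and Euler's formula give
\begin{equation}\label{eq:duality}
\rk(\iota\omega)=2-\rk(\omega),\qquad \pi(\iota\omega)=q^{1-\rk(\omega)}\pi(\omega).
\end{equation}
The averaging kernel $Q$ of the group $\{\mathrm{id},\iota\}$ therefore moves from $\omega$ to $\iota\omega$ with probability $1/(1+q^{\rk(\omega)-1})$. One step costs $O(n^2)$ operations. For every $q>4$ we prove that
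\[
t_{\mathrm{mix}}(QPQ)\le n^{C(q)},\qquad\text{whereas}\qquad t_{\mathrm{mix}}(P)\ge e^{c(q)n}.
\]
The lower bound is due to Gheissari and Lubetzky (2018).

It is clear that $Q$ connects the two phases. The work lies in showing that there is no other trap, such as a droplet, a stripe winding around the torus, or a network of interfaces. Since $\iota$ reverses the order of configurations, the problem cannot be reduced to the empty and full initial states.

\paragraph{Contributions and organization.} After the preliminaries in Section \ref{sec:prelim}, we establish the following.
\begin{itemize}[leftmargin=2em]
\item \textbf{Short interfaces in equilibrium.} On every sufficiently wide flat torus, whatever its shape, the lengths of the loops separating clusters from dual clusters have exponential tails (Section \ref{sec:static}).
\item \textbf{Mobility of an interface.} An order--disorder interface on a cylinder travels a polynomial distance in polynomial time. This gives an isoperimetric inequality for domains with free boundary (Section \ref{sec:mobile}).
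\item \textbf{Classification of metastable measures.} On $\mathbb T_n$, every metastable measure is close to a mixture of the two phases (Section \ref{sec:meta}).
\item \textbf{Exponential to polynomial mixing.} The main result is Theorem \ref{thm:main} in Section \ref{sec:main}.
\item \textbf{Applications.} Section \ref{sec:app} treats the Swendsen--Wang algorithm, a window around $p_c$, and the dynamics without averaging.
\end{itemize}

\subsection{Related works}

The first-order transition of the Potts model is the standard obstruction to cluster algorithms. Exponentially slow mixing on the torus was proved for large $q$ by Borgs, Chayes and Tetali (2012), sharpening Borgs et al.\ (1999), and for all $q>4$ by Gheissari and Lubetzky (2018). The latter also obtain an $\exp(n^{o(1)})$ upper bound for large $q$ with free or wired boundary, where only one phase is present. For large $q$, the obstruction can be avoided by a suitable random initialization (Gheissari and Sinclair, 2024) or by cluster expansion (Borgs et al., 2020). These results do not control the dynamics on the torus from an arbitrary state. To our knowledge, no subexponential bound was known for the averaged chain at any $q>4$.

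Rapid mixing modulo an exact symmetry is known for mean-field and related models (Levin, Luczak and Peres, 2010; Bandeira, Chen and R\"odder, 2026). Further exponential gains from averaging appear in Choi, Lim and Wang (2025) and Choi (2026). Ying (2023) proposed a similar two-element move for lattice Ising models with mixed boundary conditions. The closest lattice precedent is Marcelli and Martinelli (1996), who showed that the gap of the planar Ising dynamics on even functions is much larger than the full gap. Ganguly and Gheissari (2026) recently proved polynomial mixing for the planar Ising model with plus boundary, again a setting with one phase. We do not use their result.

Several ideas below are borrowed. The relaxation of a pure phase from its extremal configuration follows Martinelli and Olivieri (1994) and Gheissari and Sinclair (2024). Comparing a configuration with a shifted copy goes back to Aizenman (1980). Our metastable measures are an $L^1$ version of the locally stationary distributions of Liu et al.\ (2024).

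\subsection{Notations}

We fix $q>4$. Positive constants $c,C$ depend only on $q$ and may change from line to line. Distances and diameters use the $\ell^\infty$ metric. The box of radius $k$ centred at $x$ is $\Lambda_k(x)$, and an edge is in a box if both its endpoints are. We write $\leftrightarrow$ for connection by open edges. If $\omega^e$ is $\omega$ with the edge $e$ switched, we put
\[
|\nabla f|(\omega):=\sum_e|f(\omega^e)-f(\omega)|.
\]
The spectral gap and Dirichlet form of a kernel $K$ are $\lambda(K)$ and $\mathcal E_K$. Its worst-case total variation mixing time is $t_{\mathrm{mix}}(K,\varepsilon)$, with $\varepsilon=1/4$ by default.

\section{Preliminaries}\label{sec:prelim}

We shall use general \textbf{tori} $\Z^2/\mathcal L$, on which \eqref{eq:duality} remains valid. The \textbf{width} of such a torus is the length of a shortest nonzero vector of $\mathcal L$. We also use \textbf{cylinders} $\mathcal C_v=\Z^2/\Z v$, of circumference $N=\|v\|_2$. The \textbf{height} $y$ on $\mathcal C_v$ is the Euclidean coordinate orthogonal to $v$, normalized by $y(\frac14,\frac14)=0$.

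\subsection{The random-cluster measure and its dynamics}

Formula \eqref{eq:pi} defines a measure on any finite graph. For a vertex set $D$, let $\pi_D$ be this measure on the induced subgraph. The \textbf{dynamics} is the continuous-time chain that resamples each edge at rate one.

\begin{lemma}[Standard properties]\label{lem:standard}
The following hold on finite subgraphs of the plane, a cylinder or a torus.
\begin{enumerate}[label=(\roman*)]
\item (Finite energy) Changing $k$ edges changes the probability of a configuration by a factor of at most $C^k$. If a set of edges shares $k$ vertices with its complement, the measure is within a factor $C^k$ of the product of the random-cluster measures of the two parts.
\item (Exploration) Given the clusters that meet a fixed vertex set, the configuration on the set $\Delta$ of remaining vertices has law $\pi_\Delta$.
\item (Monotonicity) We have $\pi(\omega)\pi(\omega')\le\pi(\omega\wedge\omega')\pi(\omega\vee\omega')$. Given all other edges, the configuration on $D$ lies stochastically between $\pi_D$ and the wired measure. Copies of the dynamics, on a graph and on its subgraphs, can be coupled monotonically. If $x\in D'\subset D$, the laws of the cluster of $x$ under $\pi_{D'}$ and $\pi_D$ differ in total variation by at most $\pi_D(x\leftrightarrow D\setminus D')$.
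\item (Relaxation in a box) The dynamics in a box $\Lambda$ of radius $k$, with all other edges fixed, mixes in time $e^{Ck}$. If $f_\Lambda$ is the conditional expectation of $f$ given those other edges, then
\[
\|f-f_\Lambda\|\le e^{Ck}\big\||\nabla f|\big\|\qquad\text{in both }L^1\text{ and }L^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i)--(iii) see Grimmett (2006, Chapters 3, 4 and 8). The last claim of (iii) follows by revealing, in a monotone coupling, the clusters of $D\setminus D'$ in the larger configuration and then using (ii).

For (iv), use the canonical paths that correct edges in lexicographic order. Exchanging two configurations on an initial segment changes the product of their probabilities by at most $C^k$, by (i). So the congestion, and hence the mixing time, is at most $e^{Ck}$. If $L$ is the generator and $t=e^{Ck}$, then $\|f-e^{tL}f\|\le t\||\nabla f|\|$ and $\|e^{tL}f-f_\Lambda\|\le\frac12\|f-f_\Lambda\|$.
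\end{proof}

Let $\phi^0$ and $\phi^1$ be the free and wired critical measures on $\Z^2$. They are ergodic and dual to each other, so their edge densities satisfy $\rho_0+\rho_1=1$. For finite $D\subset\Z^2$, the measure $\phi^0$ dominates $\pi_D$.

\begin{theorem}[Duminil-Copin, Gagnebin, Harel, Manolescu and Tassion, 2021]\label{thm:input}
For $q>4$ we have $\phi^0\ne\phi^1$, hence $\rho_0<\rho_1$, and $\phi^0(0\leftrightarrow\partial\Lambda_k)\le e^{-ck}$.
\end{theorem}

Explore the clusters that meet the complement of a box $\Lambda$. Theorem \ref{thm:input} then gives, conditionally on any states of the edges not in $\Lambda$,
\begin{equation}\label{eq:inside}
\pi(\Lambda\text{ contains an entire cluster of diameter}\ge k)\le|\Lambda|e^{-ck}.
\end{equation}
Within a box, all these statements also hold for dual clusters.

\subsection{Loops}

The vertices of the medial graph are the midpoints of edges. The four medial edges around a primal vertex, oriented counterclockwise, form its \textbf{cell}. Each medial edge has a primal vertex on its left and a dual vertex on its right. For a set $\alpha$ of medial edges, we denote the sets of these vertices by $V(\alpha)$ and $V^*(\alpha)$. Positions, distances and diameters of medial edges refer to $V(\alpha)$.

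Each medial vertex has two incoming and two outgoing edges. The state of the corresponding edge pairs them: one stays in the same cell at a closed edge, and changes cell at an open edge. This splits the medial edges into \textbf{loops}, that is, closed directed walks without repeated edges. With corners rounded, they are the simple curves separating clusters from dual clusters. We write $\gamma\subset\omega$ if $\gamma$ is a loop of $\omega$, and $|\gamma|$ for its length.

We use three elementary facts.
\begin{itemize}[leftmargin=2em]
\item Any family of directed walks that uses no medial edge twice can be realized by prescribing the states at the vertices it passes through.
\item Any two medial vertices in a chain of $k$ adjacent cells are joined, within those cells, by a directed path of length at most $4k$.
\item A configuration on a finite vertex set $U$ in the plane or a cylinder has $2k(\omega)+|\omega|-|U|$ loops.
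\end{itemize}

\section{Exponential tails of loops on flat tori}\label{sec:static}

Theorem \ref{thm:input} concerns the plane, and we need its analogue on long cylinders. For a square $B$, let $m_B(\omega)$ be the fraction of open edges among those with midpoint in $B$, rescaled affinely so that $\rho_0$ becomes $0$ and $\rho_1$ becomes $1$. We first show that a long open path comes with a macroscopic piece of the ordered phase.

\begin{lemma}\label{lem:thick}
There is $\kappa>0$ with the following property. Tile $\Lambda_{4L}$ by squares of side $\kappa L$, called $L$-squares. As $L\to\infty$, uniformly in the conditioning outside $\Lambda_{5L}$,
\[
\pi\big(\Lambda_L\leftrightarrow\partial\Lambda_{4L},\ m_B<0.9\text{ for every }L\text{-square }B\big)\to0.
\]
The same holds with a dual connection and $m_B>0.1$.
\end{lemma}

\begin{proof}
Take $\kappa<1/10$ with $1/\kappa$ an integer. Explore the dual clusters that meet the complement of $\Lambda_{4L}$. If they miss a square $B$, then the configuration in $B$ dominates $\phi^1$, apart from $O(L)$ border edges. In that case $m_B\ge0.9$ with probability $1-o(1)$. It remains to bound the probability that $\Lambda_L\leftrightarrow\partial\Lambda_{4L}$ and the explored clusters meet every square.

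Restrict the dual configuration to the annulus $\Lambda_{4L}\setminus\Lambda_{2L}$. By Lemma \ref{lem:standard}(i) and successive explorations, it has $j$ clusters of diameter at least $L/2$ with probability at most $C^L(CL^2e^{-cL})^j$. Fix $j$, independent of $\kappa$, so that this tends to zero. We may assume there are fewer than $j$ such clusters.

Each square along $\partial\Lambda_{3L}$ contains a vertex of one of them. Link consecutive chosen vertices by dual lattice paths of length at most $4\kappa L$. The resulting closed walk winds once around the annulus. Unless a cluster already winds around the annulus, contract the clusters and decompose the walk into simple cycles. One cycle has nonzero winding number, and it uses at most $j$ links.

Making these links dual-open separates $\Lambda_{2L}$ from $\partial\Lambda_{4L}$. It leaves an entire cluster of diameter at least $L$ in $\Lambda_{4L}$. By finite energy and \eqref{eq:inside}, the remaining probability is at most $L^{Cj}e^{Cj\kappa L-cL}$, which tends to zero for small $\kappa$.
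\end{proof}

\begin{theorem}[Exponential tails]\label{thm:tails}
On every torus of width at least $C$, the loop through a given medial edge has length at least $k$ with probability at most $Ce^{-ck}$.
\end{theorem}

\begin{proof}
Put $L=K\ell$. Here $K\ge5$ is a constant so large that translating an $L$-square by at most $9\ell$ changes $m_B$ by less than $0.1$. Call a vertex $x$ \emph{mixed} if both an open and a dual-open path join $\Lambda_\ell(x)$ to $\partial\Lambda_{4\ell}(x)$. With boxes and squares centred at $x$, call $x$ \emph{typical} if:
\begin{enumerate}[label=(\alph*)]
\item neither event of Lemma \ref{lem:thick} occurs, at scale $\ell$ or at scale $L$;
\item every $\ell$-square has $m_B\le1.1$;
\item every $\ell$-square has $m_B\le0.1$, unless $\Lambda_L\leftrightarrow\partial\Lambda_{4L}$.
\end{enumerate}
Given the edges outside $\Lambda_{5L}(x)$, the vertex $x$ is atypical with probability at most $\eta$, where $\eta\to0$ as $\ell\to\infty$. For (b), dominate by independent wired measures on boxes of large fixed size. For (c), explore from outside and dominate by $\phi^0$.

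Let $I$ be a set of vertices at mutual distances greater than $11L$. We claim that for any $\delta>0$ and all large $\ell$,
\begin{equation}\label{eq:peierls}
\pi(\text{all vertices of }I\text{ are mixed})\le\delta^{|I|}.
\end{equation}
Give each typical mixed vertex a \emph{type}. It records the relative positions of an $\ell$-square $X$ with $m_X\ge0.9$, of an $\ell$-square $Y$ with $m_Y\le0.1$, and of all $L$-squares with $m_B\ge0.9$. Atypical vertices form one more type. The number $K'$ of types does not depend on $\ell$. If all of $I$ is mixed, some $J\subset I$ with $|J|\ge|I|/K'$ has a single type. So it suffices to show that the event $\mathcal A$ that all of $J$ has a given type satisfies
\[
\pi(\mathcal A)^2\le q(4\eta)^{|J|}.
\]
This is clear for the atypical type.

Otherwise write $Y=X+z$. For $\omega,\omega'\in\mathcal A$, define
\[
\widetilde\omega(e):=1-\omega'\big(e+z+(\tfrac12,\tfrac12)\big).
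\]
No $x\in J$ is typical for both $\omega\wedge\widetilde\omega$ and $\omega\vee\widetilde\omega$. Indeed, in that case (b) gives
\[
m_X(\omega\wedge\widetilde\omega)=m_X(\omega)+m_X(\widetilde\omega)-m_X(\omega\vee\widetilde\omega)\ge0.7-o(1).
\]
By (c) and (a), some $L$-square has $m_B(\omega\wedge\widetilde\omega)\ge0.9$. Then $m_B(\omega)\ge0.9$ and $m_B(\omega')\le0.2$, although $x$ has the same type in $\omega$ and $\omega'$.

The four functions theorem of Ahlswede and Daykin (1978) states that nonnegative functions satisfying $f_1(\omega)f_2(\omega')\le f_3(\omega\wedge\omega')f_4(\omega\vee\omega')$ obey $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Let $\widetilde{\mathcal A}$ be the image of $\mathcal A$ under $\omega'\mapsto\widetilde\omega$, and let $a(\omega)$ count the atypical vertices of $J$. By Lemma \ref{lem:standard}(iii), the theorem applies to
\[
\pi\mathbf 1_{\mathcal A},\qquad \pi\mathbf 1_{\widetilde{\mathcal A}},\qquad \pi\eta^{|J|-a},\qquad \pi\eta^{-a}.
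\]
Successive conditioning gives $\pi(\eta^{-a})\le2^{|J|}$, so $\pi(\mathcal A)\pi(\widetilde{\mathcal A})\le(4\eta)^{|J|}$. Since $\pi(\widetilde{\mathcal A})\ge\pi(\mathcal A)/q$ by \eqref{eq:duality}, this proves \eqref{eq:peierls}.

Finally, take a maximal $\ell/2$-separated set of vertices and join points at distance at most $3\ell$. The degrees are bounded by an absolute constant. A loop of length $k\ge C\ell^2$ gives a connected set of at least $ck/\ell^2$ mixed points, and a fraction $cK^{-2}$ of them can serve as $I$. There are at most $C^m$ connected sets of size $m$ through a given point. Choosing $\delta$ small and then fixing $\ell$ completes the proof.
\end{proof}

\begin{corollary}[The disordered phase on a cylinder]\label{cor:cyl}
Let $N$ be large, let $D\subset\mathcal C_v\cap\{|y|\le2N^5\}$, and let $1\le k\le N/10$.
\begin{enumerate}[label=(\roman*)]
\item Under $\pi_D$, some cluster has diameter at least $k$ with probability at most $N^7e^{-ck}$.
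\item In the monotone coupling, the dynamics on $D$ started from the empty configuration and from $\pi_D$ agree at time $e^{Ck}$, except with probability $N^Ce^{-ck}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Embed $D$ in a torus that is a quotient of $\mathcal C_v$, has $O(N^6)$ vertices, and contains a box of radius $k+2$ away from $D$. By crossing duality and \eqref{eq:duality}, this box contains a dual-open path of diameter $k$ with probability at least $1/(1+q)$. Given this event, the configuration on $D$ dominates $\pi_D$.

If all loops are shorter than $k$, they are contractible, and all primal and dual clusters but one are enclosed by a loop. So a cluster and a dual cluster of diameter at least $k$ can coexist only if some loop has length at least $k$. Theorem \ref{thm:tails} gives (i).

The chain started from the empty configuration dominates the corresponding chain on $D\cap\Lambda_k(x)$. By Lemma \ref{lem:standard}(iii)--(iv) and item (i), each edge at $x$ is open at time $e^{Ck}$ with at least its stationary probability minus $N^Ce^{-ck}$. Summing over edges gives (ii).
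\end{proof}

\section{Mobility of an interface on a cylinder}\label{sec:mobile}

In this section we move an interface across a cylinder and use it to sweep large clusters out of an arbitrary domain. Throughout, $N$ is large and $M:=N^5$. Let $\theta$ be a unit lattice translation that raises the height by at least $1/\sqrt2$.

Freeze as closed all edges with an endpoint above height $M$. Freeze as open all edges whose dual edge has an endpoint below $-M$. Let $\mu$ be the resulting random-cluster measure on the remaining edges, of which there are fewer than $N^7$. By Euler's formula it gives weight $\sqrt q$ to each loop, so it is invariant under $\iota$.

An \textbf{interface} is a non-contractible loop with its primal side below. Every configuration has one, namely the upper boundary of the bottom cluster. The \textbf{level} $y(\gamma)$ is the average height of the midpoints of the edges of $\gamma$. Set
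\begin{gather*}
\Gamma:=\{\text{interfaces with }|\gamma|\le2N^2,\ |y(\gamma)|\le M/2\},\qquad
\Gamma_0:=\{\gamma\in\Gamma:|y(\gamma)|\le1\},\\
w(\gamma):=\mu(\gamma\subset\omega),\qquad \mu_\gamma:=\mu(\,\cdot\mid\gamma\subset\omega),\qquad w_0:=\sum_{\gamma\in\Gamma_0}w(\gamma).
\end{gather*}
Finite energy gives $w_0\ge e^{-CN}$. We measure all errors relative to $w_0$, so we need not decide whether the interface prefers to stay near the frozen ends.

For $\gamma\in\Gamma$, let $U$ be the set of primal vertices above $\gamma$ with $y\le M$. Let $U^*$ be the set of dual vertices below $\gamma$ with $y\ge-M$. Under $\mu_\gamma$, the configuration on $U$ and the dual configuration on $U^*$ are independent, with laws $\pi_U$ and $\pi_{U^*}$. Running the dynamics of $\mu_\gamma$ for time $t$ changes $f$ by at most $t\mu_\gamma(|\nabla f|)$ in $L^1$. Hence Corollary \ref{cor:cyl}(ii) yields
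\begin{equation}\label{eq:weak}
\mu_\gamma|f-\mu_\gamma f|\le e^{Ck}\mu_\gamma(|\nabla f|)+N^Ce^{-ck}\|f\|_\infty,\qquad 1\le k\le N/10.
\end{equation}

\subsection{Weights of interfaces}

\begin{lemma}[Locality]\label{lem:local}
There are $w_*>0$, an integer $r\in[\log N,C\log N]$, and a translation-invariant function $\mathcal H$ on finite sets of medial edges such that:
\begin{enumerate}[label=(\roman*)]
\item $w(\gamma)=w_*e^{\mathcal H(\gamma)}(1+O(N^{-100}))$ for $\gamma\in\Gamma$;
\item $\mathcal H(\alpha\cup\beta)=\mathcal H(\alpha)+\mathcal H(\beta)$ if $\alpha$ and $\beta$ are at distance at least $10r$;
\item adding one medial edge changes $\mathcal H$ by at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a vertex set $A$, put $Z(A):=\sum_\omega\sqrt q^{\,2k(\omega)+|\omega|-|A|}$. Counting loops shows that $w(\gamma)$ is proportional to $Z(U)Z(U^*)$. Order the vertices by independent uniform labels, and let $A_x$ consist of the elements of $A$ that precede $x$. Define
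\[
\psi(A,x):=\mathbb E\log\frac{Z(A_x\cup\{x\})}{Z(A_x)}
=\mathbb E\log\frac{\sqrt q}{\pi_{A_x\cup\{x\}}(x\text{ is isolated})}.
\]
Then $\log Z(A)=\sum_{x\in A}\psi(A,x)$. The probability in the denominator is bounded below. So by Lemma \ref{lem:standard}(iii), changing $A$ outside $\Lambda_k(x)$ changes $\psi(A,x)$ by at most $Ce^{-ck}$ for subsets of a box. On the cylinder the bound is $CN^7e^{-ck}$, by Corollary \ref{cor:cyl}.

Put $\psi_0:=\psi(\Lambda_r(x),x)$. For a primal vertex $x$, set
\[
h_x(\alpha):=\mathbf 1_{\{d(x,V^*(\alpha))<d(x,V(\alpha))\}}\big[\psi(\Lambda_r(x)\setminus V(\alpha),x)-\psi_0\big].
\]
For dual $x$, exchange the roles of primal and dual. Define
\[
\mathcal H(\alpha):=-\psi_0|\alpha|/4+\sum_xh_x(\alpha).
\]
Only vertices within distance $r+1$ of $\alpha$ contribute, which gives (ii).

Now add an edge at distance $k$ from $x$. If the indicator is unchanged, $h_x$ changes by at most $Ce^{-ck}$. If it changes, all of $\alpha$ is at distance at least $k-1$ from $x$, so the bracket is $O(e^{-ck})$ both before and after. Summing over $x$ gives (iii).

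For (i), a shortest path from $x$ to $V(\gamma)\cup V^*(\gamma)$ with steps $(\pm\frac12,\pm\frac12)$ does not cross $\gamma$. So the indicator selects exactly the primal vertices above $\gamma$ and the dual vertices below it. Choose $r=\lceil C\log N\rceil$ so that truncating all the terms $\psi(U,x)$ and $\psi(U^*,x)$ to $\Lambda_r(x)$ costs at most $N^{-100}$ in total. The truncated terms near the frozen ends do not depend on $\gamma$. Each of the others equals $\psi_0+h_x(\gamma)$, because $\psi(A,x)$ depends only on the component of $x$ in $A$.

Finally, each medial edge above $\gamma$ belongs to one primal vertex above $\gamma$, and each medial edge below $\gamma$ to one dual vertex below it. Thus $4|U|+4|U^*|+|\gamma|$ does not depend on $\gamma$, and (i) follows.
\end{proof}

Let $\mathcal B_k$ be the event that some loop is longer than $N^2$, or that an interface in $\Gamma$ coexists with another loop of diameter at least $k$.

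\begin{lemma}\label{lem:bad}
We have $w(\Gamma)\le CMw_0$, and $\mu(\mathcal B_k)\le N^Ce^{-ck}w_0$ for $k\le N/10$.
\end{lemma}

\begin{proof}
Every $\gamma\in\Gamma$ is a translate of an element of $\Gamma_0$ by a power of $\theta$, so the first bound follows from Lemma \ref{lem:local}(i).

The measure $\mu$ is obtained from a torus with $O(N^6)$ vertices by conditioning on $O(N)$ edges near the heights $\pm M$. By Theorem \ref{thm:tails}, a loop longer than $N^2$ has probability at most $e^{CN-cN^2}\le e^{-N}w_0$. Under each $\mu_\gamma$, a second loop of diameter at least $k$ has probability at most $CN^7e^{-ck}$, by Corollary \ref{cor:cyl}(i). Sum over $\gamma\in\Gamma$ with weights $w(\gamma)$.
\end{proof}

\subsection{Translating an interface}

We pass from $\gamma$ to $\theta\gamma$ by shifting a growing arc of $\gamma$. At each stage only the two ends of the arc have a cost.

\begin{lemma}[Canonical paths]\label{lem:paths}
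There is $s\le C\log N$ with the following property. Apart from a set of weight at most $N^{-100}w_0$, each $\gamma\in\Gamma$ with $|y(\gamma)|\le M/3$ can be joined to $\theta\gamma$ by a sequence in $\Gamma$, so that:
\begin{enumerate}[label=(\roman*)]
\item consecutive terms coincide outside a box of radius $s$;
\item for each $\eta\in\Gamma$, the interfaces whose sequences contain $\eta$ have total weight at most $N^Cw(\eta)$, counted with multiplicity.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large constant $K$, put $s_0=20r$, $s_1=2Ks_0$, $s_2=10Ks_1$ and $s=2Ks_2$. An \emph{excursion} of $\gamma$ from a box is a maximal arc that avoids the cells of the box. Call $\gamma$ \emph{regular} if $|\gamma|\le N^2$ and, for all $x\in V(\gamma)$ and $i\in\{0,1,2\}$, exactly one excursion from $\Lambda_{s_i}(x)$ leaves $\Lambda_{Ks_i}(x)$. We then call the rest of $\gamma$ the \emph{short arc} of $\Lambda_{s_i}(x)$. It lies in $\Lambda_{Ks_i}(x)$ and contains every edge of $\gamma$ in $\Lambda_{s_i}(x)$.

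\emph{Irregular interfaces are rare.} A configuration has at most $N^7$ interfaces. By Lemma \ref{lem:bad}, we may restrict to configurations in which $\gamma$ is the only non-contractible loop and $|\gamma|\le N^2$. At least one excursion leaves $\Lambda_{Ks_i}(x)$, as $\gamma$ is non-contractible. Suppose two do.

Close the first into a loop by a directed path in the cells of $\Lambda_{s_i}(x)$. This changes at most $Cs_i$ edges and preserves the second excursion. So there are now two loops of diameter at least $(K-1)s_i$. The new configuration has an interface, which is either $\gamma$ or passes through a changed edge. It therefore belongs to $\mathcal B_{(K-1)s_i}$. By finite energy, the weight of such $\gamma$ is at most
\[
\sum_iN^Ce^{Cs_i-c(K-1)s_i}w_0,
\]
with constants independent of $K$. Since $s_i\ge\log N$, we can fix $K$ so that the irregular interfaces have weight at most $N^{-100}w_0$.

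\emph{The sequence.} Let $\gamma=(e_0,e_1,\dots)$ be regular, with $e_t$ in the cell of $x_t$. Let $e_{t_1},\dots,e_{t_2}$ be the long excursion from $\Lambda_{s_2}(x_0)$. For $t_1\le t\le t_2$, put $\Lambda=\Lambda_{s_1}(x_0)$ and $\Lambda'=\Lambda_{s_1}(x_t)$. Their short arcs are disjoint. Deleting them leaves an arc $\alpha_t$ from $\Lambda$ to $\Lambda'$ and an arc $\beta_t$ from $\Lambda'$ to $\Lambda$, each avoiding both boxes.

These two arcs are more than $s_0$ apart. Otherwise the short arc of some $\Lambda_{s_0}(x)$ with $x\in V(\alpha_t)$ would meet both, and so would contain $e_0$ or $e_t$. Then $x$ would be within $Ks_0<s_1$ of $x_0$ or $x_t$, which is impossible.

The arc $\beta_t$ ends on a cell of $\Lambda$, and $\theta\alpha_t$ starts on a cell of $\theta\Lambda$. These two cells, together with those of $\Lambda\cap\theta\Lambda$, form a connected set that contains no edge of either arc. Join the two ends by a shortest directed path in this set, chosen by a fixed rule. Do the same at $\Lambda'$. This gives a loop $\eta_t$ made of $\theta\alpha_t$, $\beta_t$ and $O(\log N)$ further edges. It is homologous to $\gamma$, and so belongs to $\Gamma$.

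We take the sequence $\gamma,\eta_{t_1},\dots,\eta_{t_2},\theta\gamma$. The connection at $\Lambda$ does not depend on $t$, so $\eta_t$ and $\eta_{t+1}$ coincide outside $\Lambda_s(x_t)$. The first pair and the last pair each coincide outside $\Lambda_s(x_0)$. This proves (i).

\emph{Congestion.} Given $\eta_t=\eta$, there are at most $N^C$ possibilities for $(t,\alpha_t,\beta_t)$. Fix one. Let $\widehat\gamma\in\Gamma$ be obtained by joining $\alpha_t$ and $\beta_t$ with shortest directed paths in $\Lambda$ and $\Lambda'$. Distinct loops containing $\alpha_t$ cannot occur together, so
\[
\sum_{\gamma\supset\alpha_t\cup\beta_t}w(\gamma)\le\mu(\alpha_t\text{ and }\beta_t\text{ occur})\le N^Cw(\widehat\gamma)\le N^{C'}w(\eta).
\]
The second inequality is finite energy. The third follows from Lemma \ref{lem:local}, since both $\mathcal H(\widehat\gamma)$ and $\mathcal H(\eta)$ equal $\mathcal H(\alpha_t)+\mathcal H(\beta_t)+O(\log N)$. The first and last terms of the sequences contribute at most $3w(\eta)$.
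\end{proof}

\begin{proposition}[Sweeping]\label{prop:sweep}
Start the dynamics $(X_t)$ of $\mu$ from $w_0^{-1}\sum_{\gamma\in\Gamma_0}w(\gamma)\mu_\gamma$. With probability at least $1/3$, there is a time $t\le N^C$ at which every cluster meeting $\{y\ge-N^4/2\}$ has diameter at most $C\log N$.
\end{proposition}

\begin{proof}
The initial density is $f_0/w_0$, where $f_0\le N^7$ counts the interfaces in $\Gamma_0$. Write $f/w_0$ for the density at time $T$. Then $0\le f\le N^7$. By the spectral theorem, the Dirichlet form of $f$ is at most $\mu(f_0^2)/T$, so $\mu(|\nabla f|^2)\le N^Cw_0/T$. Put
\[
\operatorname{err}(\eta):=\mu_\eta|f-\mu_\eta f|+\sum_\Lambda\mu_\eta|f-f_\Lambda|,
\]
where $\Lambda$ ranges over boxes of radius $s+2$ in the unfrozen region. For any $F$, the Cauchy--Schwarz inequality gives
\[
\sum_{\eta\in\Gamma}w(\eta)\mu_\eta|F|\le\big(w(\Gamma)N^7\mu(F^2)\big)^{1/2}.
\]
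Together with \eqref{eq:weak} and Lemma \ref{lem:standard}(iv), this yields
\begin{equation}\label{eq:err}
\sum_{\eta\in\Gamma}w(\eta)\operatorname{err}(\eta)\le N^Cw_0\big(e^{Ck}T^{-1/2}+e^{-ck}\big).
\end{equation}

Consecutive terms $\eta,\eta'$ in Lemma \ref{lem:paths} impose the same conditions outside one of these boxes $\Lambda$. By Lemma \ref{lem:standard}(i), the marginals of $\mu_\eta$ and $\mu_{\eta'}$ outside $\Lambda$ are within a factor $N^C$ of each other. Comparing both means with $f_\Lambda$, we get
\[
|\mu_\eta f-\mu_{\eta'}f|\le N^C\big(\operatorname{err}(\eta)+\operatorname{err}(\eta')\big).
\]
Let $u(\gamma):=\mathbb P(\gamma\subset X_T)=w(\gamma)\mu_\gamma(f)/w_0$. Sum the last bound along the canonical paths, and use $f\le N^7$ on the exceptional set. In \eqref{eq:err}, choose first $k=C\log N$ and then $T=N^C$, both large enough. Since $w(\theta\gamma)/w(\gamma)=1+O(N^{-100})$, we obtain
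\begin{equation}\label{eq:flat}
\sum_{\gamma\in\Gamma,\ |y(\gamma)|\le M/3}|u(\gamma)-u(\theta\gamma)|\le N^{-50}.
\end{equation}

With $T$ now fixed, Lemma \ref{lem:bad} lets us choose $k'=C\log N$ so that the chain visits $\mathcal B_{k'}$ by time $T$ with probability at most $N^{-10}$. In particular $u(\Gamma)\le2$. The window of levels $[-N^4,N^4]$ has $cN$ disjoint translates under powers of $\theta$ inside $[-M/3,M/3]$. By \eqref{eq:flat}, their $u$-masses differ by at most $N^{-40}$. So the window has $u$-mass $O(1/N)$.

Suppose the chain avoids $\mathcal B_{k'}$. Then it has a unique interface, whose level changes by at most $2N^2$ per update, up to and including the first exit of that level from the window. By the previous paragraph, this exit occurs before $T$ with probability $1-o(1)$. The initial law and the dynamics are $\iota$-invariant, and $\iota$ negates levels. So the exit is downward with probability $\frac12-o(1)$. At that moment the interface lies below $-N^4/2$, and every cluster above it is enclosed by a loop of diameter less than $k'$.
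\end{proof}

\begin{theorem}[Isoperimetric inequality]\label{thm:iso}
Let $D\subset\mathcal C_v\cap\{|y|\le N^3\}$, and let $\Omega_0$ be any decreasing set of configurations on $D$. Suppose $h:\Omega_0\to[0,\infty)$ vanishes whenever all clusters have diameter at most $C\log N$. Then
\[
\sum_{\omega\in\Omega_0}\pi_D(\omega)h(\omega)\le N^C\sum_{\omega\in\Omega_0}\ \sum_{e\text{ open}}\pi_D(\omega)\,|h(\omega)-h(\omega^e)|.
\]
\end{theorem}

\begin{proof}
Translate $D$ into $\{-4N^3\le y\le-N^3\}$, which lies below every interface in $\Gamma_0$. Let $(Y_t)$ be the dynamics on $D$ with all moves out of $\Omega_0$ rejected. Only opening moves are rejected, so $Y$ stays below any unconstrained chain that starts above it.

Draw $\gamma\in\Gamma_0$ with probability $w(\gamma)/w_0$. Run the dynamics of $\mu_\gamma$ from the configuration that is open below $\gamma$ and closed above it. This chain dominates $Y$. By Corollary \ref{cor:cyl}(ii), its law at time $N^C$ is within $o(1)$ of $\mu_\gamma$. From then on, run the dynamics of $\mu$ and apply Proposition \ref{prop:sweep}.

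We conclude that, from any initial state, $Y$ hits $\{h=0\}$ by a time $T'=N^C$ with probability at least $1/4$. On that event, $h(Y_0)$ is at most the total variation of $t\mapsto h(Y_t)$ on $[0,T']$. Take expectations with $Y$ started from its reversible law $\pi_D(\cdot\mid\Omega_0)$.
\end{proof}

\section{Classification of metastable measures}\label{sec:meta}

We return to $\mathbb T_n$, with $n$ large. A probability measure $\nu=g\pi$ is \textbf{$\varepsilon$-metastable} if $\pi(|\nabla g|)\le\varepsilon$. We shall show that such a measure almost never contains an interface between the two phases.

Let $C\log n\le R\le\log^2n$, and call a cluster \textbf{large} if its diameter exceeds $R$. Put
\[
\varepsilon_R:=e^{-cR}+e^{CR}\varepsilon.
\]
We write $a\lesssim b$ for $a\le n^Cb$, where $C$ does not depend on $R$ or $\varepsilon$. An $\varepsilon$-metastable measure has the following properties.
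\begin{enumerate}[label=(M\arabic*)]
\item If $\omega'$ is obtained from $\omega$ by setting $k$ given edges to given states, then $\nu(\omega'\in B)\le C^k(\nu(B)+\varepsilon)$ for every event $B$. This follows from finite energy, one edge at a time.
\item For a box $\Lambda$ of radius at most $5R$, we have $\pi|g-g_\Lambda|\le e^{CR}\varepsilon$, by Lemma \ref{lem:standard}(iv).
\item Call a cluster \textbf{moderate} if it lies in such a box and has diameter at least $R/3$. By (M2) and \eqref{eq:inside}, a moderate cluster exists with $\nu$-probability $\lesssim\varepsilon_R$.
\item By \eqref{eq:duality}, the measure with density proportional to $g\circ\iota$ is $q^2\varepsilon$-metastable. So each bound below also holds for dual clusters.
\end{enumerate}

\subsection{Uniqueness of the large cluster}

\begin{lemma}\label{lem:unique}
Except with $\nu$-probability $\lesssim\varepsilon_R$, there is at most one large cluster, and any large cluster has diameter at least $n/3$.
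\end{lemma}

\begin{proof}
Fix a vertex set $S$ and explore the clusters meeting it. Call the exploration \emph{cutting} if the explored vertices contain a non-contractible $*$-cycle, meaning one that may use diagonal steps. Cycles in the unexplored set $\Delta$ cannot cross this $*$-cycle. So their homology classes are multiples of one primitive vector $v\in n\Z^2$ with $n\le\|v\|_2\le2n^2$. Thus $\Delta$ lifts isomorphically, component by component, to a domain covered by Theorem \ref{thm:iso}.

Condition on a cutting exploration and apply that theorem to
\[
h=g\mathbf 1_{\{\Delta\text{ contains a large cluster}\}}.
\]
If switching an edge changes the indicator, both configurations have a moderate cluster. By (M3),
\begin{equation}\label{eq:cutting}
\nu(\text{the exploration of }S\text{ is cutting and misses a large cluster})\lesssim\varepsilon_R.
\end{equation}
List the vertices along a Hamiltonian path that traverses the rows in turn. Take a union bound in \eqref{eq:cutting} over all unions $S$ of at most three intervals of this list. It suffices to show that each exceptional configuration satisfies the event in \eqref{eq:cutting} for some such $S$. A large cluster of diameter less than $n/3$ misses some row, and that row serves as $S$.

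Suppose there are at least two large clusters, and let $B$ be the last one that the list discovers. Colour a vertex black if the most recent vertex of a large cluster, up to and including itself, belongs to $B$. Colour all other vertices white. Every two-colouring of the torus has a monochromatic non-contractible $*$-cycle.

If this cycle is black, let $F=B$. If it is white, let $F$ consist of the other large clusters and the initial interval that precedes the discovery of $B$. In both cases $F$ is connected and has the colour of the cycle. Each vertex of the cycle is joined to $F$ by an interval of the same colour.

Fix a base point in $F$. Complete each step of the cycle to a closed walk, using the two intervals and fixed paths in $F$ to the base point. The homology classes of these walks add up to that of the cycle, so one of them is non-contractible. Let $S$ consist of its two intervals, together with the initial interval in the white case. The exploration of $S$ is cutting and misses every large cluster of the other colour.
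\end{proof}

\subsection{Exclusion of phase coexistence}

A cluster is \textbf{$r$-liftable} if it lifts isomorphically to some $\mathcal C_v$ so that the $r$-neighbourhood of the lift projects injectively to $\mathbb T_n$. Here $v$ is primitive in $n\Z^2$ and $\|v\|_2\le2n^2$. Such a cluster evolves as it would on the cylinder, where it must disappear.

\begin{lemma}\label{lem:lift}
There is $r\le C\log n$, independent of $R$ and $\varepsilon$, such that for $R\ge r$,
\[
\nu(\text{some large cluster is }r\text{-liftable})\lesssim\varepsilon_R.
\]
\end{lemma}

\begin{proof}
There are polynomially many $v$, so fix one and let $D=\mathcal C_v\cap\{|y|\le N^3\}$. Call a set \emph{admissible} if its $r$-neighbourhood lies in $D$ and projects injectively. Let $\mathcal A$ be the family of admissible connected subgraphs of diameter greater than $R$.

Write $\pi_D[A]$ for the probability that $A$ is a cluster, and $\nu[A]$ for the probability that its projection is a cluster. We use the same notation for joint and conditional probabilities. It suffices to bound
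\[
X:=\sum_{A\in\mathcal A}\nu[A].
\]
Each cluster has polynomially many lifts in $D$, and $\lesssim$ absorbs this multiplicity.

Let $\Omega_0$ be the set of configurations on $D$ whose large clusters have admissible union. This set is decreasing. On it define
\[
h(\omega):=\sum_{A\text{ large cluster of }\omega}\frac{\nu[A]}{\pi_D[A]}.
\]
Given that $A\in\mathcal A$ is a cluster, it is the only large one with probability at least $1/2$, by Corollary \ref{cor:cyl}(i). So the left side of Theorem \ref{thm:iso} is at least $X/2$, and
\begin{equation}\label{eq:X}
X\lesssim\sum_{A\in\mathcal A}\sum_{e\in A}\Big|\nu[A]-\pi_D[A]\sum_{A'}\frac{\nu[A']}{\pi_D[A']}\Big|,
\end{equation}
where $A'$ ranges over the large components of $A\setminus e$.

If $A\setminus e$ is connected, the summand is $|\nu[A]-\sqrt q\,\nu[A\setminus e]|$. The corresponding ratio of $\pi$-weights on the torus is also $\sqrt q$. So these terms add up to $\lesssim\pi(|\nabla g|)\le\varepsilon$.

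Otherwise $A\setminus e$ has components $A_1,A_2$, and $\pi_D[A]=q^{-1/2}\pi_D[A_1,A_2]$. In the same way, we may replace $\nu[A]$ by $q^{-1/2}\nu[A_1,A_2]$ at total cost $\lesssim\varepsilon$. It remains to sum
\[
\Big|\nu[A_1,A_2]-\sum_{i:\,A_i\text{ large}}\nu[A_i]\,\pi_D[A_{3-i}\mid A_i]\Big|.
\]
If neither component is large, one of them is moderate, and the total is $\lesssim\varepsilon_R$ by (M3). If both are large, the total is $\lesssim\varepsilon_R$ by Lemma \ref{lem:unique} and Corollary \ref{cor:cyl}(i).

Suppose only $A_1$ is large, and write $e=x'x$ with $x'\in A_1$. The sum over $A_2$ compares two conditional laws of the cluster of $x$. By admissibility, the graph $\Lambda_{r-1}(x)\setminus A_1$ is the same on the cylinder and on the torus. We compare both laws with the law on this graph. On the cylinder the error is at most $N^Ce^{-cr}$, by Lemma \ref{lem:standard}(iii) and Corollary \ref{cor:cyl}(i).

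On the torus, use (M2) to replace $g$ by $g_\Lambda$, where $\Lambda=\Lambda_{3R}(x)$. Explore the cluster of $x'$ and all clusters meeting the complement of $\Lambda$. The configuration on the unexplored set $\Delta\subset\Lambda\setminus A_1$ then has law $\pi_\Delta$. Unless a second large cluster has been found, $\Delta$ contains $\Lambda_{r-1}(x)\setminus A_1$, and the conditional error is at most $Ce^{-cr}$. Lemma \ref{lem:unique} bounds the total contribution of a second large cluster.

Each conditional error carries the weight $\nu[A_1]$, and $A_1\in\mathcal A$. Therefore \eqref{eq:X} gives
\[
X\le n^C(\varepsilon_R+e^{-cr}X),
\]
with constants independent of $r$. Choose $r$ so that $n^Ce^{-cr}\le1/2$.
\end{proof}

\begin{proposition}\label{prop:coexist}
For each sufficiently large constant $C_1$ there is $C_2$ with the following property. If $R=\lceil C_1\log n\rceil$ and $\varepsilon\le n^{-C_2}$, then a large cluster and a large dual cluster coexist with $\nu$-probability at most $n^{-5}$.
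\end{proposition}

\begin{proof}
By (M4) it suffices to treat configurations with $\rk(\omega)\le1$. These contain a simple non-contractible dual-open cycle $\zeta$, whose class we call $v$. Let $A$ be the large cluster. By Lemma \ref{lem:unique} we may assume that its diameter is at least $n/3$.

A \emph{jump} is a lattice path of length at most $4r$, with both ends in $A$, whose signed number of crossings with $\zeta$ is nonzero. The cylinder $\mathcal C_v$ is the cover that records this number. So a connected subgraph of $A$ is $r$-liftable if no jump starts in it. Fix a scale $\ell\ge100r$.

\emph{Case 1: all jumps start in the union of two boxes of radius $\ell$.} Close the $O(\ell)$ edges leaving these boxes. Some part of $A$ outside the boxes is now a large $r$-liftable cluster. By (M1) and Lemma \ref{lem:lift}, this case has probability $\lesssim e^{C\ell}\varepsilon_R$.

\emph{Case 2: three jumps start at points $z_1,z_2,z_3$ at mutual distances greater than $\ell$.} Open these jumps to obtain $\omega'$. Complete the $i$th jump to a closed walk $c_i$ by a path in $A$. The homology group has rank two, so $\sum_im_ic_i$ is a boundary for some integers $m_i$, not all zero. Hence there is a function $\varphi$ on dual vertices whose increments count signed crossings with $\sum_im_ic_i$. It is constant on each dual cluster of $\omega'$.

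Take $i$ with $m_i\ne0$. Some maximal arc of $\zeta$ in $\Lambda_{\ell/3}(z_i)$ has a nonzero number of signed crossings with the $i$th jump. This arc crosses neither $A$ nor the other jumps, so $\varphi$ differs at its two ends. From each end, the arc stays dual-open in $\omega'$ until it meets the jump. Thus $\omega'$ has two distinct dual clusters of diameter greater than $\ell/4$. By (M1) and the dual form of Lemma \ref{lem:unique} at scale $\ell/4$, this case has probability $\lesssim e^{Cr}\varepsilon_{\ell/4}$.

The total is at most $n^C(e^{Cr}\varepsilon_{\ell/4}+e^{C\ell}\varepsilon_R)$. Choose first $\ell$ and then $R$ as large multiples of $\log n$, and finally choose $C_2$.
\end{proof}

\subsection{The two phases}

We define $\dis:=\pi(\cdot\mid\rk=0)$ and $\ord:=\pi(\cdot\mid\rk=2)$. By \eqref{eq:duality}, $\iota$ exchanges these measures.

\begin{theorem}[Classification]\label{thm:class}
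There is $C_*=C_*(q)$ such that, for large $n$, every $n^{-C_*}$-metastable measure $\nu$ satisfies
\[
\|\nu-a\dis-(1-a)\ord\|_{\mathrm{TV}}\le1/n\qquad\text{for some }a\in[0,1].
\]
\end{theorem}

\begin{proof}
Start the dynamics from the empty configuration. As in Corollary \ref{cor:cyl}(ii), there is a time $T_0=n^C$ at which every edge is open with probability at least $\rho_0-n^{-10}$. Let $\xi$ be the law at that time.

Let $\mathcal S$ be the event that no cluster is large, and put $\nu_0:=\nu(\cdot\cap\mathcal S)$ and $a:=\nu(\mathcal S)$. By (M3), $\pi(|\nabla(g\mathbf 1_{\mathcal S})|)\lesssim\varepsilon_R$. So running the dynamics for time $T_0$ moves $\nu_0$ by $\lesssim\varepsilon_R$.

Given an edge $e$ at a vertex $x$, explore the clusters meeting the complement of $\Lambda_{3R}(x)$. Let $F\supset\mathcal S$ be the event that none of them is large. On $F$ the edge $e$ is unexplored, and $\nu(F\setminus\mathcal S)\lesssim\varepsilon_R$ by (M3). Hence (M2) and domination by $\phi^0$ give
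\[
\nu_0(e\text{ is open})\le a\rho_0+n^C\varepsilon_R.
\]
At time $T_0$, the evolution of $\nu_0$ dominates $a\xi$. Summing the differences of the edge marginals, we get
\[
\|\nu_0-a\xi\|_{\mathrm{TV}}\le2n^{-8}+n^C\varepsilon_R\le n^{-5},
\]
provided that $R/\log n$ and then $C_*$ are large enough.

By Proposition \ref{prop:coexist}, $\nu(\mathcal S\cup\iota\mathcal S)\ge1-n^{-5}$. Apply these conclusions to $\nu=\pi$. Since $\mathcal S\subset\{\rk=0\}$ and $\pi(\iota\mathcal S)=q\pi(\mathcal S)$, we find that $\xi=\dis+O(n^{-5})$. Thus, for general $\nu$, we have $\nu_0=a\dis+O(n^{-5})$. The same argument for $g\circ\iota$ shows that $\nu(\cdot\cap\iota\mathcal S)$ is within $O(n^{-5})$ of a multiple of $\ord$.
\end{proof}

\section{Improvement of $(P_{la})_{ra}$ over $P$}\label{sec:main}

Theorem \ref{thm:class} leaves one slow variable, the weight $a$. Averaging over duality fixes its value.

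\begin{theorem}[Polynomial mixing]\label{thm:main}
For every real $q>4$ there is $C=C(q)$ such that, for all $n\ge3$ and $\varepsilon\in(0,1/2)$,
\[
\lambda(QPQ)\ge n^{-C},\qquad t_{\mathrm{mix}}(QPQ,\varepsilon)\le n^C\log(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
The kernel $Q$ is the orthogonal projection onto $\iota$-invariant functions, and $P$ is positive semidefinite. So $QPQ$ is reversible and positive semidefinite, and
\begin{equation}\label{eq:even}
\lambda(QPQ)=\inf\big\{\mathcal E_P(f)/\operatorname{Var}_\pi(f):\ f=f\circ\iota,\ f\text{ nonconstant}\big\}.
\end{equation}
This is the gap of the projection of $P$ onto the orbits. It is positive for each $n$, so we may take $n$ large.

Let $S=\iota S$ with $0<\pi(S)\le1/2$, and suppose that $\nu=\pi(\cdot\mid S)$ is $n^{-C_*}$-metastable. By \eqref{eq:duality}, both $\nu$ and $\pi$ give $q$ times as much mass to $\{\rk=2\}$ as to $\{\rk=0\}$. By Theorem \ref{thm:class}, both are then within $O(1/n)$ of
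\[
\frac1{1+q}\dis+\frac q{1+q}\ord.
\]
This contradicts $\nu(S)-\pi(S)\ge1/2$.

Hence $\pi(|\nabla\mathbf 1_S|)>n^{-C_*}\pi(S)$ for all such $S$. Each single-edge switch has $P$-probability at least $cn^{-2}$, so the projected chain has conductance at least $cn^{-C_*-2}$. Cheeger's inequality gives the bound on the gap. The mixing bound follows from $\min_\omega\pi(\omega)\ge e^{-Cn^2}$ and Levin and Peres (2017, Theorem 12.4).
\end{proof}

\section{Examples and applications}\label{sec:app}

\subsection{The Swendsen--Wang algorithm}

For integer $q$, the Swendsen--Wang kernel $P_{\mathrm{SW}}$ gives each cluster a uniform colour. It then opens each monochromatic edge with probability $p_c$ and closes all other edges. Colouring the clusters of a sample from $\pi$ gives a sample from the critical $q$-state Potts model.

\begin{corollary}
For every integer $q\ge5$, Theorem \ref{thm:main} also holds for $QP_{\mathrm{SW}}Q$.
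\end{corollary}

\begin{proof}
We use the comparison of Ullrich (2014). On the joint space of edges and colours, resampling an edge $e$ given the colours is an orthogonal projection $T_e$. These projections commute, so their product is at most their average. Compressed to functions of the edges, the product is $P_{\mathrm{SW}}$. The compressed average is a kernel that performs each single-edge switch with probability at least $cn^{-2}$. Thus $P_{\mathrm{SW}}$ is positive semidefinite and $\mathcal E_{P_{\mathrm{SW}}}\ge c\,\mathcal E_P$. Now apply \eqref{eq:even}.
\end{proof}

\subsection{The coexistence window}

\begin{corollary}
Fix $A>0$. Theorem \ref{thm:main} holds, with $C=C(q,A)$, for every edge parameter $p$ with $|p-p_c|\le An^{-2}\log n$ and all large $n$. Here $P$ and $Q$ are defined using the measure at $p$.
\end{corollary}

\begin{proof}
The measures at $p$ and $p_c$ are within a factor $n^{CA}$ of each other. So are their variances and, up to a constant, their Dirichlet forms. Apply \eqref{eq:even}.
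\end{proof}

\subsection{The dynamics without averaging}

The next result shows that the passage between the two phases is the only slow mode of the original chain.

\begin{corollary}
For $q>4$ and large $n$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item From every initial state and at every time $t\ge n^C$, the law of the dynamics is within $2/n$ of a mixture of $\dis$ and $\ord$.
\item The third smallest eigenvalue of $I-P$ is at least $n^{-C}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the Markov property reduces the claim to a single time $T=n^C$. Let $g_t$ be the density at time $t$. The initial relative entropy is $O(n^2)$, and its rate of decrease dominates the Dirichlet form of $\sqrt{g_t}$. So that form is $O(n^2/T)$ at some time $t\le T$. By the Cauchy--Schwarz inequality, $g_t\pi$ is then $n^{-C_*}$-metastable if $C$ is large, and Theorem \ref{thm:class} applies. To leave either phase, the chain must create a non-contractible loop. By Theorem \ref{thm:tails}, the remaining time moves $\dis$ and $\ord$ by at most $e^{-cn}$.

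For (ii), let $\lambda_3$ be the eigenvalue in question. The higher-order Cheeger inequality (Lee, Oveis Gharan and Trevisan, 2014) gives three disjoint nonempty sets, each of conductance $O(\sqrt{\lambda_3})$. If $\lambda_3<n^{-C}$ with $C$ large, Theorem \ref{thm:class} applies to the three conditional measures. Two of them then give weight at least $1/2$ to the same phase. This contradicts their disjoint supports.
\end{proof}

\begin{remark}
The exponent $C(q)$ is not explicit, and the proof gives no control of it as $q\downarrow4$. We also do not obtain a bound that is uniform in $p$ when $n^{-2}\log n\ll|p-p_c|\ll1$. In that range the two phases have different free energies, and Lemma \ref{lem:local} no longer applies.
\end{remark}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item R. Ahlswede and D. E. Daykin (1978). An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw. Gebiete} 43.
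\item M. Aizenman (1980). Translation invariance and instability of phase coexistence in the two dimensional Ising system. \emph{Comm. Math. Phys.} 73.
\item A. S. Bandeira, Y. Chen and A. R\"odder (2026). Mixing of symmetry-aware Markov chains. arXiv:2612.35953.
\item C. Borgs, J. Chayes, A. Frieze, J. H. Kim, P. Tetali, E. Vigoda and V. Vu (1999). Torpid mixing of some Monte Carlo Markov chain algorithms in statistical physics. \emph{FOCS}.
\item C. Borgs, J. Chayes, T. Helmuth, W. Perkins and P. Tetali (2020). Efficient sampling and counting algorithms for the Potts model on $\Z^d$ at all temperatures. \emph{STOC}.
\item C. Borgs, J. Chayes and P. Tetali (2012). Tight bounds for mixing of the Swendsen--Wang algorithm at the Potts transition point. \emph{Probab. Theory Related Fields} 152.
\item M. C. H. Choi (2026). From torpid to rapid mixing: group averaging for a weakly interacting Ising star. arXiv:2609.15023.
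\item M. C. H. Choi, R. J. Y. Lim and Y. Wang (2025). Group-averaged Markov chains II: tuning of group action in finite state space. arXiv:2512.13067.
\item M. C. H. Choi and Y. Wang (2025). Group-averaged Markov chains: mixing improvement. arXiv preprint.
\item H. Duminil-Copin, M. Gagnebin, M. Harel, I. Manolescu and V. Tassion (2021). Discontinuity of the phase transition for the planar random-cluster and Potts models with $q>4$. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54.
\item S. Ganguly and R. Gheissari (2026). Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180.
\item R. Gheissari and E. Lubetzky (2018). Mixing times of critical two-dimensional Potts models. \emph{Comm. Pure Appl. Math.} 71.
\item R. Gheissari and A. Sinclair (2024). Spatial mixing and the random-cluster dynamics on lattices. \emph{Random Structures Algorithms} 64.
\item G. Grimmett (2006). \emph{The Random-Cluster Model}. Springer.
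\item J. R. Lee, S. Oveis Gharan and L. Trevisan (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61.
\item D. A. Levin, M. J. Luczak and Y. Peres (2010). Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. \emph{Probab. Theory Related Fields} 146.
\item D. A. Levin and Y. Peres (2017). \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society.
\item K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}.
\item E. Marcelli and F. Martinelli (1996). Some new results on the two-dimensional kinetic Ising model in the phase coexistence region. \emph{J. Stat. Phys.} 84.
\item F. Martinelli and E. Olivieri (1994). Approach to equilibrium of Glauber dynamics in the one phase region I: the attractive case. \emph{Comm. Math. Phys.} 161.
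\item M. Ullrich (2014). Swendsen--Wang is faster than single-bond dynamics. \emph{SIAM J. Discrete Math.} 28.
\item L. Ying (2023). Double flip move for Ising models with mixed boundary conditions. \emph{J. Comput. Math.} 41.
\end{list}

\end{document}
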